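# Sharp Bounds for the max-MSE of the Sinc Estimator Relative to Conventional Kernel Estimators

Claude

*Autonomous unpublished manuscript*

> **Abstract.** The sinc kernel is known to outperform conventional kernels for smooth densities. This paper asks how much it can lose at a given density, when the criterion is the maximal mean squared error and each estimator has its best bandwidth. The largest ratio of the two risks, over bounded continuous densities, is shown to be asymptotic to $4\log^2 n/(\pi^4\kappa^2)$. Here $\kappa=\sup(1-\varphi)$, and $\varphi$ is the characteristic function of the conventional kernel. The constant is multiplied by $4/25$ under a bound on the total variation of the density, by $1/9$ under unimodality, and by $1/25$ under a bound on the variation of the derivative. Under a bound on the variation of the second derivative the ratio stays bounded. The constants are unchanged when the sinc estimate is corrected to be a density. Drawing its bandwidth at random, however, removes the logarithm.
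>
> **Key words:** *characteristic functions, density estimation, Lebesgue constants, max-MSE, relative efficiency, sinc kernel*

## 1. Introduction

This article determines how much accuracy can be lost by using the sinc kernel in place of a conventional kernel, i.e. one which is a probability density. Accuracy is measured by the max-MSE, the supremum over $x$ of the mean squared error at $x$.

The advantages of the sinc kernel go back to Davis (1975, 1977); see also Glad, Hjort and Ushakov (2007). Hjort and Ushakov (1999) put forward the max-MSE criterion and gave finite-sample bounds for both kinds of estimator, in terms of the total variation $\mathbf V$ of derivatives of the density. Their bounds show that the sinc kernel can gain a power of $n$. Separate upper bounds for two risks do not control their ratio, however, and the possible loss was left undetermined.

Let $\rho_n(p)$ be the max-MSE of the sinc estimator at the density $p$, divided by that of the conventional estimator, each minimised over its bandwidth. Our main result, Theorem 4, is that

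$$\sup_{p\in\mathcal F}\rho_n(p)\sim\Bigl(\frac{2\gamma}{\pi^2\kappa}\Bigr)^2\log^2 n,\qquad \kappa=\sup_t\{1-\varphi(t)\},\tag{1.1}$$

where $\varphi$ is the characteristic function of the conventional kernel. With $a=\sup p$, the classes $\mathcal F$ and the numbers $\gamma$ are as follows.

| Class | Condition on the bounded continuous density $p$ | $\gamma$ |
|---|---|---|
| $\mathcal B$ | none | $1$ |
| $\mathcal V_0(A)$, $A>2$ | $\mathbf V(p)\le Aa$ | $2/5$ |
| $\mathcal U$ | unimodal, i.e. $\mathbf V(p)=2a$ | $1/3$ |
| $\mathcal V_1(A)$, $A\ge 9$ | $\mathbf V(p')\le Aa^2$ | $1/5$ |

On the class $\mathcal V_2(A)$, defined by $\mathbf V(p'')\le Aa^3$, the ratio is bounded.

The logarithm has a classical origin. The $N$th Fourier partial sum operator has uniform norm about $(4/\pi^2)\log N$ (Zygmund, 1959). Menshov (1944) found a continuous function for which no subsequence of the partial sums converges everywhere; see also Busko (1970). The closest earlier result is due to Oskolkov (1972). For each modulus of continuity $\omega$ he constructed a function in the corresponding class whose error along any subsequence is, at some point, infinitely often of order at least $\omega(1/N)\log N$. These results suggest the order in (1.1), but not the constants, which appear to be new. In particular, the freedom to choose the bandwidth turns out to replace $4/\pi^2$ by exactly $2/\pi^2$.

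Section 2 collects auxiliary results. Upper bounds valid for every $n$ are derived in Section 3, and Section 4 constructs densities which attain them asymptotically. Both sections also cover the corrected sinc estimator of Glad, Hjort and Ushakov (2003). Some consequences are discussed in Section 5.

## 2. Notation and auxiliary results

Let $X_1,\ldots,X_n$ be independent, with a bounded continuous density $p$ and characteristic function $f$, and let $f_n$ be the empirical characteristic function. We write $\|\cdot\|$ for the supremum norm, $\hat g(t)=\int e^{itx}g(x)\,dx$, and $y_+=\max(y,0)$. The max-MSE of an estimator $p_n$ is

$$M(p_n)=\sup_x\mathrm E\{p_n(x)-p(x)\}^2 .$$

Throughout, $K$ is a fixed bounded symmetric probability density with finite variance. Put $K_h(x)=h^{-1}K(x/h)$, $\varphi=\hat K$, $\mu_k=\int|x|^kK$ and $R(K)=\int K^2$. The conventional estimator is $p_{n,h}(x)=n^{-1}\sum_jK_h(x-X_j)$. Since $1-\varphi(t)$ lies between two positive multiples of $\min(1,t^2)$, the function $\psi=1/(1-\varphi)$ satisfies

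$$\psi(t)\ge1/\kappa,\qquad c\max(1,t^{-2})\le\psi(t)\le C\max(1,t^{-2}).\tag{2.1}$$

Here and below $c$ and $C$ are positive constants which may change from line to line. They never depend on $p$, $n$ or the bandwidths.

We index the sinc estimator by its inverse bandwidth $T$. With $D_T(x)=\sin(Tx)/(\pi x)$ and $S_Tg=D_T\star g$,

$$s_{n,T}(x)=\frac1n\sum_jD_T(x-X_j),\qquad \mathrm E\,s_{n,T}=S_Tp,\qquad \operatorname{Var}s_{n,T}(x)\le\frac{aT}{\pi n}.\tag{2.2}$$

The corrected estimator is $\bar s_{n,T}=(s_{n,T}-\xi)_+$, where the random $\xi\ge0$ makes the integral equal to one. The symbol $\tilde s_{n,T}$ stands for either $s_{n,T}$ or $\bar s_{n,T}$, and all statements hold for both choices. We study

$$\rho_n(p)=\frac{\inf_{T>0}M(\tilde s_{n,T})}{\inf_{h>0}M(p_{n,h})}.$$

This ratio and the classes of Section 1 are invariant under changes of scale. In the rest of this section we therefore take $a=1$.

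Fix an interval $I=[\tau_0,\tau_1]$ with $0<\tau_0<\tau_1$, on which constants may depend. For a given $h$, put

$$\varepsilon^2=M(p_{n,h}),\qquad g=p-K_h\star p,\qquad N=\frac1{h\varepsilon^2}\int_{\tau_0/h}^\infty|f(t)|^2\,dt.\tag{2.3}$$

Then $\hat g(t)=f(t)\{1-\varphi(ht)\}$ and $0<\|g\|\le\varepsilon$. By (2.1) and Parseval's identity,

$$\int_{\tau_0/h}^\infty|f|^2\,dt\le C\|g\|_2^2\le C\varepsilon\|g\|_1.\tag{2.4}$$

**Lemma 1.** *There is an $\varepsilon_0\in(0,\frac14]$, depending only on $K$, such that $\varepsilon\le\varepsilon_0$ implies*

$$h^2\le C\varepsilon,\qquad 1/(nh)\le C\varepsilon^2,\qquad \varepsilon\ge cn^{-2/5}.$$

**Proof.** We have $|\varphi(t)|\le e^{-ct^2}$ for $|t|\le1$, $\sup_{|t|\ge1}|\varphi(t)|<1$, and $\varphi\in L_2$. Hence $\int|\varphi|^m\le C/\sqrt m$ for $m\ge2$, and the $m$-fold convolution power of $K_h$ is bounded by $C/(h\sqrt m)$. By telescoping, convolving $p$ with this power changes it by at most $m\varepsilon$. Thus $1-m\varepsilon\le C/(h\sqrt m)$, and $m=\lfloor1/(2\varepsilon)\rfloor$ gives the first inequality.

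Choose $x$ with $p(x)\ge1-\varepsilon$. Then $K_h\star(1-p)(x)\le2\varepsilon$, so

$$n\varepsilon^2\ge n\operatorname{Var}p_{n,h}(x)\ge (K_h^2\star p)(x)-1\ge\{R(K)-2\varepsilon\|K\|-h\}/h .$$

For small $\varepsilon_0$ the right side is at least $R(K)/(2h)$. This is the second inequality, and the third follows from the first two. ∎

The next lemma expresses the bias of the sinc estimator through that of the conventional one.

**Lemma 2.** *If $\tau=hT\in I$, then $\|p-S_Tp+\psi(\tau)S_Tg\|\le C\varepsilon$.*

**Proof.** Let $\chi(t)=\psi(\max(|t|,\tau))-1$. For $t\neq0$,

$$\psi(t)1\{|t|>\tau\}=1-\psi(\tau)1\{|t|\le\tau\}+\chi(t).$$

The function $\chi$ is continuous. It is constant on $[-\tau,\tau]$, and outside this interval $\chi=\varphi\psi$ and $\chi'=\varphi'\psi^2$. Both $\varphi$ and $\varphi'$ are square integrable, since $K$ and $xK(x)$ are. So $\chi$ and $\chi'$ are bounded in $L_2$, uniformly in $\tau\in I$.

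It follows, by the usual Carlson–Beurling argument, that $\chi=\hat k$ with

$$\|k\|_1\le\Bigl\{\pi\int(1+x^2)k^2(x)\,dx\Bigr\}^{1/2}\le C.$$

Evaluate the first display at $ht$ and multiply by $\hat g(t)$. This gives $p-S_Tp=g-\psi(\tau)S_Tg+k_h\star g$, with $k_h(x)=h^{-1}k(x/h)$, and the claim follows. ∎

The halving of the Lebesgue constant comes from placing the cut-off where $|f|$ is small.

**Lemma 3.** *There is a $T$ with $hT\in I$ such that*

$$\|S_Tg\|\le\varepsilon\Bigl\{\frac2{\pi^2}\log(1+N)+C\Bigr\}.$$

**Proof.** Divide $[\tau_0/h,\tau_1/h]$ into $m=\lceil\sqrt{1+N}\,\rceil$ intervals of length $2\delta=|I|/(mh)$. Since $|\hat g|\le2|f|$, one of them, say $[T-\delta,T+\delta]$, contributes at most $4Nh\varepsilon^2/m$ to $\int|\hat g|^2$.

The average of $D_{T'}$ over $T'$ in this interval is the de la Vallée Poussin kernel $G(y)=D_T(y)\sin(\delta y)/(\delta y)$. Its Fourier transform differs from that of $D_T$ by at most $\frac12$, and only where $||t|-T|\le\delta$. By the Cauchy–Schwarz inequality,

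$$\|S_Tg-G\star g\|\le\frac1{2\pi}\int_{T-\delta}^{T+\delta}|\hat g|\,dt\le\frac{\varepsilon\sqrt{|I|N}}{\pi m}\le C\varepsilon .$$

Furthermore,

$$\|G\|_1\le\frac2\pi\int_0^{1/\delta}\frac{|\sin Ty|}{y}\,dy+\frac2\pi\le\frac4{\pi^2}\log\frac T\delta+C\le\frac4{\pi^2}\log m+C .$$

It remains to use $\|G\star g\|\le\varepsilon\|G\|_1$ and $m\le2\sqrt{1+N}$. ∎

**Lemma 4.** *If $\varepsilon\le\varepsilon_0$ and $hT\in I$, then $\mathrm E\,\xi^2\le C\varepsilon^2$.*

**Proof.** Let $\Delta=s_{n,T}-p$ and $m_\varepsilon=\int\min(p,\varepsilon)\,dx$. Since $p\le1$, we have $m_\varepsilon\ge\varepsilon$. Since $g\le\min(p,\varepsilon)$ and $\int g=0$, we have $\|g\|_1\le2m_\varepsilon$.

If $\xi>2\varepsilon$, then

$$1=\int(s_{n,T}-\xi)_+\le\int(p-\tfrac12\xi)_++\int(\Delta-\tfrac12\xi)_+\le1-m_\varepsilon+\frac{\|\Delta\|_2^2}{2\xi}.$$

In all cases, therefore, $\xi\le2\varepsilon+\|\Delta\|_2^2/(2m_\varepsilon)$. Now

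$$2\pi\|\Delta\|_2^2=\int_{|t|>T}|f|^2\,dt+\int_{-T}^T|f_n-f|^2\,dt .$$

The first term is at most $C\varepsilon m_\varepsilon$, by (2.4). As $\mathrm E|f_n(t)-f(t)|^4\le C/n^2$, Minkowski's inequality and Lemma 1 bound the root mean square of the second term by $CT/n\le C\varepsilon^2\le C\varepsilon m_\varepsilon$. ∎

## 3. Finite-sample upper bounds

Let $a=1$, $\varepsilon\le\varepsilon_0$ and $hT\in I$. Since $|\bar s_{n,T}-p|\le|s_{n,T}-p|+\xi$, relation (2.2) and Lemmas 1, 2 and 4 give, for each $x$,

$$\bigl[\mathrm E\{\tilde s_{n,T}(x)-p(x)\}^2\bigr]^{1/2}\le\psi(hT)\,|S_Tg(x)|+C\varepsilon.\tag{3.1}$$

If instead $\varepsilon>\varepsilon_0$, the bound $|\tilde s_{n,T}|\le T/\pi$ gives

$$M(\tilde s_{n,T})\le C\varepsilon^2\quad\text{for all }T\le2.\tag{3.2}$$

**Theorem 1.** *Let $\kappa_I=\min_{t\in I}\{1-\varphi(t)\}$. For every bounded continuous density and all $n$ and $h$,*

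$$\inf_{T>0}M(\tilde s_{n,T})\le M(p_{n,h})\Bigl\{\frac2{\pi^2\kappa_I}\log(1+N)+C\Bigr\}^2,$$

*where $N$ is given by (2.3) and $C$ depends only on $K$ and $I$.*

**Proof.** The number $N$ is scale invariant, so we may take $a=1$. Use (3.1) and Lemma 3 if $\varepsilon\le\varepsilon_0$, and (3.2) otherwise. ∎

**Corollary.** *Let $\mathcal F$ be one of the four classes in the table, and let $\eta>0$. There is a $C=C(K,\mathcal F,\eta)$ such that, for all $n$ and all $p\in\mathcal F$,*

$$\rho_n(p)\le\Bigl\{\Bigl(\frac{2\gamma}{\pi^2\kappa}+\eta\Bigr)\log n+C\Bigr\}^2 .$$

*On $\mathcal V_2(A)$ one has $\rho_n(p)\le C(K,A)$.*

**Proof.** The interval $I$ can be chosen with $\kappa_I$ arbitrarily close to $\kappa$. In view of (3.2), it is enough to show that $N\le Cn^\gamma$ whenever $a=1$ and $\varepsilon\le\varepsilon_0$, with $\gamma=0$ for $\mathcal V_2(A)$. We use Lemma 1 and the bound $N\le C\|g\|_1/(h\varepsilon)$ from (2.4).

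*Class $\mathcal B$.* Here $\|g\|_1\le2$, so $N\le C/(h\varepsilon)\le Cn\varepsilon\le Cn$.

*Class $\mathcal V_0(A)$.* Here $\|g\|_1\le\mu_1h\mathbf V(p)$, so $N\le C/\varepsilon\le Cn^{2/5}$.

*Class $\mathcal V_1(A)$.* By the symmetry of $K$, $\|g\|_1\le\frac12\mu_2h^2\mathbf V(p')$. So $N\le Ch/\varepsilon\le C\varepsilon^{-1/2}\le Cn^{1/5}$.

*Class $\mathcal V_2(A)$.* Integration by parts gives $|f(t)|\le A/|t|^3$, so (2.3) yields $N\le Ch^4/\varepsilon^2\le C$.

*Class $\mathcal U$.* Put the mode at zero. Then $p(x)\le1/|x|$, and for any $L>0$ the variation of $p$ on $\{|x|\ge L/2\}$ is at most $4/L$. Consequently

$$\int_{|x|>L}|p(x)-p(x-y)|\,dx\le4|y|/L$$

for $|y|\le L/2$. The same inequality is trivial for $|y|>L/2$. Hence $\|g\|_1\le2L\varepsilon+4\mu_1h/L$. Taking $L=(h/\varepsilon)^{1/2}$ gives $N^2\le C/(h\varepsilon)\le Cn\varepsilon$. As $\mathbf V(p)=2$, we also have $N\le C/\varepsilon$. Multiplying these two bounds gives $N^3\le Cn$. ∎

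No logarithm appears if the bandwidth is randomised. The argument is that of the strong summability theorem of Hardy and Littlewood (see Zygmund, 1959).

**Theorem 2.** *For every bounded continuous density and every $n$ there is a $T_0>0$ with the following property. If $T$ is uniform on $[T_0,2T_0]$ and independent of the data, then*

$$M(\tilde s_{n,T})\le C\inf_{h>0}M(p_{n,h}),$$

*where the expectation includes $T$, and $C$ depends only on $K$.*

**Proof.** Take $a=1$ and $I=[1,2]$, and choose $h$ with $\varepsilon^2\le2\inf M(p_{n,h})$. If $\varepsilon>\varepsilon_0$, take $T_0=1$ and use (3.2).

Otherwise take $T_0=1/h$. In $S_Tg(x)=\int D_T(y)g(x-y)\,dy$, the part $|y|\le h$ is at most $4\varepsilon/\pi$ in modulus. The remainder is the imaginary part of the Fourier transform, at $T$, of $g(x-y)1\{|y|>h\}/(\pi y)$. By Parseval's identity its mean square over $T$ is at most $4\varepsilon^2/\pi$. Now apply (3.1) conditionally on $T$. ∎

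## 4. Least favourable densities

We perturb the Cauchy density $q(x)=1/\{\pi(1+x^2)\}$ by a row of wave packets of Fejér's type. Each packet is tuned to a short range of cut-offs, and together they cover all cut-offs with a moderate variance. The difficulty is to keep the error of the conventional estimator small at the same time.

Fix numbers $\alpha$ and $\beta$ with

$$0<\alpha<2/5,\qquad 0<\beta<1-3\alpha/2.\tag{4.1}$$

Fix also a trigonometric polynomial $w(z)=\sum_{k=1}^{k_0}b_k\sin kz$ with $|w|\le1$ and $b_1>0$. The Fejér means of $\operatorname{sign}(\sin z)$ show that $b_1$ can be arbitrarily close to $4/\pi$. Constants may now depend on $\alpha$, $\beta$ and $w$, and $n$ is large.

With $\ell=\log n$, redefine $\varepsilon$ and $h$, and introduce two frequencies and three lengths, by

$$\varepsilon=n^{-\alpha},\qquad h=\frac{\ell}{n\varepsilon^2},\qquad T_-=\frac1{h\ell},\qquad T_+=\frac{\ell^4}h,$$

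$$r_0=h\ell^3,\qquad r=hn^{\beta/2},\qquad d=r\ell^3 .$$

Note that $T_+=n\varepsilon^2\ell^3\le n$, and that $h^2\ell^2=o(\varepsilon)$ because $\alpha<2/5$.

For $j=0,\ldots,J$, where $J=\lceil rT_+\rceil$, put

$$T_j=T_-+j/r,\qquad x_j=1+(j+1)d,\qquad w_j(z)=\sum_{k=1}^{k_0}b_k\psi(khT_j)\sin kz .$$

Write $\psi_j=\psi(hT_j)$. By (2.1), $1/\kappa\le\psi_j\le C\ell^2$, and all coefficients of $w_j$ are $O(\psi_j)$.

Let $\theta$ be an odd, infinitely differentiable function with $|\theta|\le1$. On the positive half-line let it equal one on $[2r_0,r]$ and vanish outside $[r_0,2r]$. We may assume $|\theta'|\le C/r_0$ and $|\theta''|\le C/r_0^2$. Define

$$u_j(y)=\theta(y)\,w_j(T_jy),\qquad U_n(x)=-\varepsilon\sum_{j=0}^Ju_j(x-x_j).$$

The summands have disjoint supports, all contained in $[1,1+L]$, where

$$L=(J+2)d\le C\ell^8n^{\beta+2\alpha-1}.$$

By (4.1) there is a $\delta>0$ such that

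$$q\ge\varepsilon n^\delta\quad\text{on }[1,1+L].\tag{4.2}$$

For $i=0,1,2$ we have $\|U_n^{(i)}\|\le C\varepsilon\ell^2T_+^i$. Hence $\|U_n/q\|\to0$, and

$$\|U_n'\|\le\ell^Cn^{1-3\alpha},\qquad \mathbf V(U_n)\le\ell^Cn^{\beta-\alpha},\qquad \mathbf V(U_n')\le\ell^Cn^{\beta+1-3\alpha}.\tag{4.3}$$

We shall also need the Kolmogorov–Rogozin inequality (see Petrov, 1995, Chapter 2). Put $Q(Y;\lambda)=\sup_z\Pr(z\le Y\le z+\lambda)$. For independent copies $Y_1,\ldots,Y_n$ of $Y$ and $0<\lambda\le\Lambda$,

$$Q(Y_1+\cdots+Y_n;\Lambda)\le\frac{C\Lambda}{\lambda\sqrt{n\{1-Q(Y;\lambda)\}}},\tag{4.4}$$

with $C$ an absolute constant.

**Theorem 3.** *Let $u$ be a fixed infinitely differentiable function with compact support and $|u|\le q/4$. Let $v$ be continuous with $|v|\le n^{-2}q$, and let $p=(q+u+U_n+v)/Z$, where $Z$ is the normalising constant. Then, uniformly in $v$,*

$$\rho_n(p)\ge\Bigl\{\frac{b_1\beta}{2\pi\kappa}-o(1)\Bigr\}^2\log^2n .$$

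**Proof.** For large $n$ we have $\frac12\le Z\le\frac32$ and $q/3\le p\le3q$. All error terms below are uniform in $v$ and $T$.

*Step 1: the conventional estimator.* Convolution with $K_h$ multiplies a sinusoid of frequency $kT_j$ by $\varphi(khT_j)$, and $\psi(1-\varphi)=1$. Treating each harmonic in $w_j$ separately, we get

$$U_n(x)-K_h\star U_n(x)=-\varepsilon\sum_j\theta(x-x_j)\,w(T_j(x-x_j))+\mathrm{rem}(x),$$

where

$$|\mathrm{rem}(x)|\le C\varepsilon\ell^2\int K_h(y)\sum_j|\theta(x-x_j-y)-\theta(x-x_j)|\,dy .$$

For each $x$ and $y$ at most two terms of the last sum are nonzero. Thus $|\mathrm{rem}|\le C\varepsilon\ell^2h/r_0=C\varepsilon/\ell$. The main term is at most $\varepsilon$ in modulus.

The bias due to $q+u$ is $O(h^2)$, that due to $v$ is $O(n^{-2})$, and the variance is $O(1/(nh))=O(\varepsilon^2/\ell)$. Therefore

$$M(p_{n,h})\le\{1+o(1)\}\,\varepsilon^2/Z^2.\tag{4.5}$$

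We now bound $M(\tilde s_{n,T})$ from below in three ranges of $T$. Write $B=S_Tp-p$ and $\Delta=s_{n,T}-p$. The Fourier transform of $q+u$ decreases rapidly, so

$$\int_{|t|>T_-}|\hat q+\hat u|\,dt=O(T_-^{-2})=o(\varepsilon).\tag{4.6}$$

*Step 2: $T_-\le T\le T_+$.* Choose $j$ with $|T-T_j|\le1/r$. We have

$$S_Tu_j(0)=\frac2\pi\int_0^\infty\frac{\theta(y)}y\sin(Ty)\,w_j(T_jy)\,dy .$$

Restricting the integral to $[2r_0,r]$ changes it by $O(\psi_j)$. So does replacing $\sin Ty$ by $\sin T_jy$, since these differ by at most $y/r$.

The product $\sin z\cdot w_j(z)$ equals $\frac12b_1\psi_j$ plus a cosine polynomial with no constant term and coefficients $O(\psi_j)$. Since $T_jr_0\ge1$, integration by parts shows that this polynomial contributes $O(\psi_j)$. Hence

$$S_Tu_j(0)=\psi_j\Bigl\{\frac{b_1}\pi\log\frac r{r_0}+O(1)\Bigr\}=\psi_j\,\ell\Bigl\{\frac{b_1\beta}{2\pi}+o(1)\Bigr\}.$$

The other packets have total effect

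$$\sum_{i\ne j}|S_Tu_i(x_j-x_i)|\le\sum_{i\ne j}\frac{C\ell^2r}{|i-j|\,d}\le\frac{C\log J}\ell=O(1).$$

Moreover $U_n(x_j)=0$ and $\|S_Tv-v\|=O(1/n)$. With (4.6), this gives

$$B(x_j)=-\frac{\varepsilon\psi_j\ell}Z\Bigl\{\frac{b_1\beta}{2\pi}+o(1)\Bigr\}.$$

This bias is negative, so the correction cannot help appreciably. Indeed, for both estimators $\tilde s_{n,T}\le s_{n,T}+(-s_{n,T})_+$. By (4.2), the mean $m=\mathrm E\,s_{n,T}(x_j)$ is at least $c\varepsilon n^\delta$. The inequality $(-z)_+\le(z-m)^2/(4m)$ and (2.2) give

$$\mathrm E\{-s_{n,T}(x_j)\}_+\le C\varepsilon^2\ell^3/m=o(\varepsilon).$$

Thus $\mathrm E\,\tilde s_{n,T}(x_j)-p(x_j)\le B(x_j)+o(\varepsilon)$. Since $\psi_j\ge1/\kappa$,

$$M(\tilde s_{n,T})\ge\frac{\varepsilon^2\ell^2}{Z^2}\Bigl\{\frac{b_1\beta}{2\pi\kappa}-o(1)\Bigr\}^2.\tag{4.7}$$

For the other two ranges we use a two-point bound. For any $y$ and $y'$,

$$|\tilde s_{n,T}(y)-p(y)|+|\tilde s_{n,T}(y')-p(y')|\ge\min\{|\Delta(y)-\Delta(y')|,\ p(y),\ p(y')\}.\tag{4.8}$$

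This is clear for $s_{n,T}$. The estimate $\bar s_{n,T}$ either vanishes at one of the two points or has error $\Delta-\xi$ at both, so (4.8) holds for it too. If the right side of (4.8) is at least $\eta$ with probability at least $\frac12$, then $M(\tilde s_{n,T})\ge\eta^2/8$.

*Step 3: $0<T<T_-$.* Choose $j$ with $|T_j-2T_-|\le1/r$. Then $\frac34T_j>T_-$, and $\psi_j\ge c\ell^2$ by (2.1).

Let $\Phi$ be a fixed complex-valued Schwartz function with $\hat\Phi$ supported in $[\frac34,\frac54]$ and $\hat\Phi(1)=1$. Put $y_0=x_j+r/2$, and consider

$$H=\int B(y_0+z/T_j)\,\Phi(z)\,dz .$$

The term $S_Tp$ contributes nothing to $H$, since its frequencies lie in $[-T,T]$. By (4.6), the terms $q+u$ and $v$ contribute $o(\varepsilon)$.

For $|z|\le T_jr/4$ we have $U_n(y_0+z/T_j)=-\varepsilon w_j(T_jr/2+z)$. The integral of $|\Phi|$ over the remaining $z$ is smaller than every power of $1/n$, because $T_jr\ge n^{\beta/2}/\ell$. Only the first harmonic of $w_j$ survives integration against $\Phi$, so

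$$|H|=\frac{\varepsilon b_1\psi_j}{2Z}+o(\varepsilon)\ge c\varepsilon\ell^2 .$$

Since $\int\Phi=0$ and $\|B\|\le n$, there must be a point $y$ with $|y-y_0|\le r/4$ and $|B(y)-B(y_0)|\ge c\varepsilon\ell^2$. The variance in (2.2) is now $O(\varepsilon^2)$. Chebyshev's inequality, (4.2) and (4.8) therefore give $M(\tilde s_{n,T})\ge c\varepsilon^2\ell^4$.

*Step 4: $T>T_+$.* We have $n\{s_{n,T}(0)-s_{n,T}(-1)\}=\sum_iY_i$, where the $Y_i$ are independent copies of

$$Y=D_T(X_1)-D_T(X_1+1).$$

Put $\lambda=T_+/100$. On the event $\{X_1\ge1\}$, of probability at least $c$, we have $|Y|\le1$. On the event

$$\{|X_1|\le1/(20\lambda),\ |\sin TX_1|\ge\tfrac12\}$$

we have $|Y|>3\lambda-1>\lambda+1$. The latter event has probability at least $c/\lambda$, since $T/(20\lambda)>\pi$. No interval of length $\lambda$ meets both ranges of values, so $1-Q(Y;\lambda)\ge c/\lambda$.

Apply (4.4) with $\Lambda=2n\varepsilon\ell^{5/4}$, which exceeds $\lambda$. We obtain

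$$\Pr\{|\Delta(0)-\Delta(-1)|\le\varepsilon\ell^{5/4}\}\le C\Lambda/\sqrt{n\lambda}\le C\ell^{-1/4}.$$

As $p(0)$ and $p(-1)$ are bounded away from zero, (4.8) gives $M(\tilde s_{n,T})\ge c\varepsilon^2\ell^{5/2}$.

The bounds of Steps 3 and 4 are of larger order than the right side of (4.7). So (4.7) holds for all $T>0$, and division by (4.5) completes the proof. ∎

**Theorem 4.** *Let $\mathcal F$ be one of the four classes in the table. For the sinc estimator, with or without correction,*

$$\lim_{n\to\infty}\ \sup_{p\in\mathcal F}\frac{\rho_n(p)}{\log^2n}=\Bigl(\frac{2\gamma}{\pi^2\kappa}\Bigr)^2 .$$

*There is also a single density $p\in\mathcal F$ for which $\limsup_n\rho_n(p)/\log^2n$ equals this value.*

**Proof.** The upper bound is the corollary of Theorem 1. For the lower bound, associate with each class a norm and a restriction on $(\alpha,\beta)$, imposed in addition to (4.1).

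| Class | $\lVert u\rVert_*$ | Restriction | $\beta\to\gamma$ is possible as |
|---|---|---|---|
| $\mathcal B$ | $\lVert u/q\rVert$ | none | $\alpha\downarrow0$ |
| $\mathcal V_0(A)$ | $\lVert u/q\rVert+\mathbf V(u)$ | $\beta<\alpha$ | $\alpha\uparrow2/5$ |
| $\mathcal U$ | $\lVert u/q\rVert+\lVert u'\rVert$ | $\alpha>1/3,\ \beta<1-2\alpha$ | $\alpha\downarrow1/3$ |
| $\mathcal V_1(A)$ | $\lVert u/q\rVert+\mathbf V(u')$ | $\beta<3\alpha-1$ | $\alpha\uparrow2/5$ |

By (4.3), $\|U_n\|_*\to0$ in each case. In the unimodal case also $L\to0$, so that $U_n$ is eventually supported in $[1,2]$.

There is an $\eta_0\in(0,\frac14]$ such that the normalised version of $q+u$ belongs to $\mathcal F$ whenever $u$ is continuous and $\|u\|_*\le\eta_0$. For $\mathcal U$ we also require that $u$ be supported in $[1,2]$. This follows from the three facts

$$\mathbf V(q)=2\|q\|,\qquad \max_{[1,2]}q'<0,\qquad \mathbf V(q')/\|q\|^2=3\sqrt3\,\pi/2<9 .$$

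Apply Theorem 3 with $u=v=0$. Letting first $n\to\infty$, and then $\beta\to\gamma$ and $b_1\to4/\pi$, proves the first assertion.

The second follows by a gliding hump argument. Take a sequence of permitted parameter sets with $\beta\to\gamma$ and $b_1\to4/\pi$, and put $n_0=1$. Suppose $U^{(1)},\ldots,U^{(k-1)}$ have been chosen. Let $U^{(k)}$ be the function $U_{n_k}$ for the $k$th parameter set, with $n_k>n_{k-1}$ so large that

$$\|U^{(k)}\|_*\le\eta_0\,2^{-k}n_{k-1}^{-2}$$

and that the $o(1)$ term of Theorem 3, for $u=\sum_{i<k}U^{(i)}$, is at most $1/k$. For $\mathcal U$, require also that the support lie in $[1,2]$.

The normalised version $p$ of $q+\sum_kU^{(k)}$ belongs to $\mathcal F$. At the sample size $n_k$, the tail $v=\sum_{i>k}U^{(i)}$ satisfies $|v|\le n_k^{-2}q$. Theorem 3 thus applies to this one density at every $n_k$. ∎

## 5. Discussion and applications

*5.1. Possible gain and possible loss.* If $f$ has bounded support, Theorem 11 of Hjort and Ushakov (1999) and Lemma 1 give $\rho_n(p)=O(n^{-1/5})$ for the sinc estimator. It can thus gain a power of $n$, while it never loses more than a multiple of $\log^2n$. Unimodality does not protect against this loss. A bound on $\mathbf V(p'')$ does, but a bound on $\mathbf V(p')$ does not.

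The loss is specific to the max-MSE. By Parseval's identity, the integrated squared bias of $s_{n,1/h}$ is at most $\sup_{t\ge1}\psi^2(t)$ times that of $p_{n,h}$, for every density. Kim, Fu, Bartlett, Lee and Wu (2026) prove a related rate dominance of spectral cut-off in linear regression.

*5.2. The role of the conventional kernel.* The kernel enters (1.1) only through $\kappa=1-\inf\varphi$. Neither $\mu_2$ nor $R(K)$ appears. One has $\kappa=1$ precisely when $\varphi\ge0$, which is the condition for $K$ to be admissible in the MISE sense (Cline, 1988).

For the normal kernel the constant over $\mathcal B$ is therefore $4/\pi^4\approx0.041$. The Epanechnikov and uniform kernels have $\kappa\approx1.086$ and $\kappa\approx1.217$. Lower order terms have not been determined here, so (1.1) should not be read as a numerical approximation for moderate $n$.

*5.3. Random, local and averaged bandwidths.* Theorems 2 and 4 show that a lottery over bandwidths can beat every fixed bandwidth by a factor of order $\log^2n$, even when the fixed one is chosen with knowledge of $p$. In the examples of Section 4 each cut-off fails somewhere, but each point is bad for only a few cut-offs. Theorem 2 also implies that the logarithm disappears if $T$ may depend on $x$.

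Averaging $s_{n,T}$ over the lottery gives the trapezoidal flat-top estimator of Politis and Romano (1999). By Jensen's inequality it satisfies the bound of Theorem 2. Glad, Hjort and Ushakov (2007) prefer the sinc kernel to this one, largely on MISE grounds. Under the max-MSE, the sinc kernel can be worse than it by a factor of order $\log^2n$.

*5.4. Bandwidths chosen from the data.* The infima in $\rho_n$ are over nonrandom bandwidths, so Theorem 4 does not cover data-driven selectors. It would be interesting to know whether the sampling variability of cross-validation is enough to act as the lottery of Theorem 2.

## References

Busko, E. (1970). Fonctions continues et fonctions bornées non adhérentes dans $L^\infty(T)$ à la suite de leurs sommes partielles de Fourier. *Studia Mathematica* **34**, 319–337.

Cline, D.B.H. (1988). Admissible kernel estimators of a multivariate density. *Annals of Statistics* **16**, 1421–1427.

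Davis, K.B. (1975). Mean square error properties of density estimates. *Annals of Statistics* **3**, 1025–1030.

Davis, K.B. (1977). Mean integrated square error properties of density estimates. *Annals of Statistics* **5**, 530–535.

Glad, I.K., Hjort, N.L. and Ushakov, N.G. (2003). Correction of density estimators that are not densities. *Scandinavian Journal of Statistics* **30**, 415–427.

Glad, I.K., Hjort, N.L. and Ushakov, N.G. (2007). Density estimation using the sinc kernel. *Preprint Statistics* 2/2007, NTNU, Trondheim; arXiv:2605.07967.

Hjort, N.L. and Ushakov, N.G. (1999). Upper bounds for the I-MSE and max-MSE of kernel density estimators. arXiv:2602.20815.

Kim, J., Fu, H., Bartlett, P., Lee, J.D. and Wu, J. (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

Menshov, D.E. (1944). Sur les sommes partielles des séries de Fourier des fonctions continues. *Matematicheskii Sbornik* **15**, 385–432.

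Oskolkov, K.I. (1972). Subsequences of the Fourier sums of functions with a given modulus of continuity. *Mathematics of the USSR-Sbornik* **17**, 441–465.

Petrov, V.V. (1995). *Limit Theorems of Probability Theory.* Clarendon Press, Oxford.

Politis, D.N. and Romano, J.P. (1999). Multivariate density estimation with general flat-top kernels of infinite order. *Journal of Multivariate Analysis* **68**, 1–25.

Zygmund, A. (1959). *Trigonometric Series* (2nd ed.). Cambridge University Press, Cambridge.
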